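\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}

\title{How Many Kernels Does a Sample based Explanation Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized representer scores a training sample by a global importance times a kernel similarity. TracIn adds up one such score per checkpoint. We ask which explanations arise as such sums, and how many kernels it takes to reproduce them exactly. For margin losses, both answers depend on the \emph{drift}, which measures how far the relative log-importances of the samples move from one kernel to another. We show that a single geometric axiom determines the least drift of an explanation, up to a factor $5/2$ and up to an additive $\log 2$. We then find the optimal trade-off between drift and the number of kernels. Rewriting an explanation of drift $\delta\ge3$ on $n$ samples with $2\le T\le 4\log_2 n$ kernels requires worst-case drift $\Theta(n^{1/(T-1)}(\delta+\log T))$. For larger $T$ we determine the required drift up to an additive constant. In particular, two kernels always suffice, $4\lceil\log_2n\rceil$ kernels cost an extra drift of $\log\log n+O(1)$, and keeping the drift bounded takes polynomially many kernels.
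\end{abstract}

\section{Introduction}

Sample based explanations trace a prediction back to the training points behind it. Many such methods are in use, so it helps to know what each of them can and cannot express. Tsai, Yeh and Ravikumar~\cite{tsai} approach this through axioms, which lead them to \emph{generalized representers}: explanations of the form $\phi(\x_i\to\x)=\alpha_iK(\x_i,\x)$, with a global importance $\alpha_i$ and a Mercer kernel $K$. Influence functions~\cite{koh} and representer points~\cite{yeh} have this form.

TracIn~\cite{pruthi} in general does not. It is a sum of generalized representers, one per checkpoint, and \cite{tsai} describes it as an extension of the framework to several kernels. This leaves two questions. Does any axiom survive the extension? And if a training run has a million checkpoints, how many kernels does its explanation need?

Counting kernels alone does not give a useful answer. We show that two kernels express every explanation with positive self-influences, even when each importance must have the sign of its label. To do so, however, they may have to weight the samples in extremely different ways. We measure this by the \emph{drift} of the global importances. A single generalized representer has drift zero. For TracIn with the logistic loss, the drift is at most half the largest range that a margin sweeps out during training.

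Our first result (Theorem~\ref{thm:axiom}) characterizes small drift by one axiom. Each sample should have a source embedding and a target embedding that point in similar directions. Every explanation satisfying this axiom also occurs in the TracIn scores of a gradient flow with nearly the same drift (Proposition~\ref{prop:flow}).

Our main result (Theorem~\ref{thm:main}) gives matching upper and lower bounds on the drift needed with $T$ kernels, for every sample size $n$ and every $T\ge2$. The bounds do not depend on the length of the run or the size of the model. Two separate obstructions appear. The first says that samples need distinguishable importance profiles, and it disappears at about $\log_2n$ kernels. The second comes from the growth of polynomials in the importances, and it persists until $T$ is a power of $n$.

\subsection{Related work}

\paragraph{Ensembles of kernel machines:}
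Domingos~\cite{domingos} writes a model trained by gradient flow as a path kernel machine whose weights depend on the test point; see also~\cite{chen,guo}. Bell et al.~\cite{bell} obtain an exact ensemble with one kernel per step. They reduce it to one kernel when the loss derivatives are constant in time, which is a case of zero drift, and they ask for other conditions that permit a reduction. These works aim to preserve the prediction. We preserve the contribution of each training sample, and we allow any drift.

\paragraph{Trajectory based attribution:}
The choice of checkpoints is studied empirically in~\cite{pruthi,park}, and \cite{deng} analyzes how well trajectory based scores track retraining. We know of no earlier characterization of the scores that TracIn can produce, and no earlier trade-off for the number of kernels needed to reproduce them.

\paragraph{Matrix analysis:}
Several of our tools are borrowed. The necessity of our axiom is the Kantorovich inequality. For small drift, its sufficiency uses the Gaussian computation behind the constant $\pi/2$ in the matrix cube theorem of Ben-Tal and Nemirovski~\cite{btn}. The closest techniques come from quantitative commutator theory~\cite{jos,as,shen}. In particular, Angel and Schechtman~\cite{as} place diagonal entries on a lattice for their upper bound. For their lower bound, following~\cite{brown,dfww}, they use a rank-one perturbation of a scalar matrix and a filtration by polynomial degree. We use both ideas. Our problem differs in that there are many summands and each must be positive semidefinite. We handle this with a positive iterative construction, and by turning the filtration into a common Lyapunov matrix. Such dual certificates are analogous to the admissible kernels of interpolation theory~\cite{am}.

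\section{Problem Definition}
\label{sec:def}

Let $(\x_i,y_i)\in\R^d\times\{\pm1\}$, $i\in[n]$, be training samples with distinct inputs, where $n\ge2$. Let $\mathcal L$ be a loss of the margin with $\mathcal L'<0$, such as the logistic or exponential loss. In the form used in~\cite{tsai}, TracIn with checkpoints $\theta_t$ and learning rates $\eta_t$ is
\begin{equation}
\label{eq:tracin}
\phi(\x_i\to\x)=\sum_{t=1}^T y_i\alpha_{it}\,\mathsf K_t(\x_i,\x),
\qquad \alpha_{it}=\eta_t\,|\mathcal L'(y_if_{\theta_t}(\x_i))|>0,
\end{equation}
where $\mathsf K_t$ is the neural tangent kernel at $\theta_t$. We record the effect of sample $i$ on the margin of sample $j$ in the matrix $A_{ij}=y_j\phi(\x_i\to\x_j)$. The matrices $K_t(i,j)=y_iy_j\mathsf K_t(\x_i,\x_j)$ are positive semidefinite. If $A_{ii}=0$, then row and column $i$ vanish and can be removed. We therefore call any real $n\times n$ matrix with positive diagonal an \emph{attribution matrix}.

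\begin{definition}[Representation and drift]
A representation of $A$ with $T$ kernels is an identity
\[
A=\sum_{t=1}^TD_tK_t,\qquad D_t=\diag(\alpha_{1t},\dots,\alpha_{nt})\succ0,\quad K_t\succeq0 .
\]
Its drift is $\min_{b\in\R^n,\,c\in\R^T}\max_{i,t}|\log\alpha_{it}-b_i-c_t|$. It is strict if $K_1\succ0$.
\end{definition}

The offsets $b_i$ remove differences between samples that never change, and the offsets $c_t$ remove common factors such as the learning rate. A representation of drift zero thus collapses to a single generalized representer. For the logistic and exponential losses, $\log|\mathcal L'|$ is $1$-Lipschitz, which gives the bound in terms of margins mentioned above.

Our constructions in Section~\ref{sec:upper} are strict. They therefore reproduce the explanation at all test points as well.

\begin{proposition}[Extension to test points]
\label{prop:extend}
Suppose each $\phi(\x_i\to\cdot)$ is continuous, and its attribution matrix has a strict representation with importances $\alpha_{it}$. Then there are continuous positive semidefinite kernels $\mathsf K_t$ on $\R^d$ with $\phi(\x_i\to\x)=\sum_ty_i\alpha_{it}\mathsf K_t(\x_i,\x)$ for all $i$ and $\x$.
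\end{proposition}

Let $\Delta_T(A)$ be the infimum of the drift over representations of $A$ with $T$ kernels. It is nonincreasing in $T$, since we can append zero kernels. Our goal is to determine
\[
\Delta(n,T,\delta)=\sup\{\Delta_T(A): A\in\R^{n\times n}\text{ has a representation of drift at most }\delta\},
\]
where $A$ ranges over attribution matrices and the given representation may use any number of kernels.

\section{An Axiom for Explanations with Several Kernels}
\label{sec:axiom}

\begin{definition}[Alignment Axiom]
An attribution matrix $A$ is $\delta$-aligned iff there are Euclidean vectors $p_i,q_i$ such that
\[
A_{ij}=\ip{p_i}{q_j}\quad\text{and}\quad \|p_i\|\,\|q_i\|\le\cosh(\delta)\,\ip{p_i}{q_i}\qquad\text{for all }i,j .
\]
\end{definition}

Here $p_i$ describes how sample $i$ acts on others, and $q_i$ describes how it responds to them. The axiom bounds the angle between the two. At $\delta=0$ it forces $p_i=\alpha_iq_i$ with $\alpha_i>0$, which gives a generalized representer. Every attribution matrix is $\delta$-aligned for some $\delta$.

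\begin{theorem}
\label{thm:axiom}
Let $A$ be an attribution matrix.
\begin{enumerate}
\item[(a)] If $A$ has a representation of drift at most $\delta$, then $A$ is $\delta$-aligned.
\item[(b)] If $A$ is $\delta$-aligned, then it has a strict representation of drift at most $\delta+\log2$ with at most $2n$ kernels. It also has a representation of drift at most $5\delta/2$.
\end{enumerate}
\end{theorem}

The symmetric cycle axiom of~\cite{tsai} requires the product of attributions around a cycle to be the same in both directions. Alignment gives a quantitative form of it that holds for TracIn.

\begin{corollary}
\label{cor:cycle}
If $A$ is $\delta$-aligned, then for all indices $i_1,\dots,i_k$ and $i_{k+1}=i_1$,
\[
\Big|\prod_{l=1}^kA_{i_li_{l+1}}-\prod_{l=1}^kA_{i_{l+1}i_l}\Big|
\le k\sinh(\delta)\cosh^{k-1}(\delta)\prod_{l=1}^kA_{i_li_l}.
\]
\end{corollary}

In a training run, the kernels and importances are coupled by the dynamics. This coupling imposes no further restriction once one more sample is present.

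\begin{proposition}[Realization by gradient flow]
\label{prop:flow}
Let $A$ be $\delta$-aligned. There are smooth margins $m_0,\dots,m_n:\R^{n+1}\to\R$ and a gradient flow $\theta(s)$, $s\in[0,1]$, of the loss $\sum_{i=0}^ne^{-m_i}$, such that the importances $\alpha_i(s)=e^{-m_i(\theta(s))}$ have drift at most $\delta+\log2$ over $s\in[0,1]$, and
\[
\int_0^1\alpha_i(s)\,\ip{\nabla m_i(\theta(s))}{\nabla m_j(\theta(s))}\,ds=A_{ij}\qquad\text{for all } i,j\in[n].
\]
\end{proposition}

The integral is TracIn with a continuum of checkpoints. By Carath\'eodory's theorem it equals a finite sum of the form~\eqref{eq:tracin}. Passing to a principal submatrix cannot increase $\Delta_T$, so our lower bounds also hold for explanations of gradient flows on $n+1$ samples.

\section{Deriving Representations with Few Kernels}
\label{sec:upper}

We now reduce the number of kernels. We assign an integer codeword $z_i$ to each sample, take importances $\alpha_{it}=e^{2\lambda z_{it}}$, and solve for the kernels. When $\lambda$ is large, kernel $t$ can carry the attribution from $i$ to $j$ cheaply whenever $z_{it}>z_{jt}$. It remains to share the ordered pairs $(i,j)$ among the kernels.

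The cost of sharing is measured by the factorization norm, also known as the Schur multiplier norm:
\[
\gamma_2(B)=\min\big\{\beta: B_{ij}=\ip{p_i}{q_j},\ \|p_i\|^2\le\beta,\ \|q_j\|^2\le\beta\ \text{ for all }i,j\big\}.
\]

\begin{lemma}
\label{lem:code}
Let $z_1,\dots,z_n\in\{0,\dots,k\}^T$ and $\omega\ge1$. Suppose the matrices $\Omega_1,\dots,\Omega_T$ satisfy
\begin{equation}
\label{eq:share}
\sum_{t}(z_{it}-z_{jt})_+\,\Omega_t(i,j)=1\ \text{ for all }i\ne j,
\qquad \sum_t\gamma_2(\Omega_t)\le\omega .
\end{equation}
Then every $\delta$-aligned matrix has a strict representation with $T$ kernels and drift at most $k(\delta+\log(13\omega))$.
\end{lemma}

\subsection{Method 1: Codewords with a Constant Sum}

If all codewords have the same coordinate sum, then $\sum_t(z_{it}-z_{jt})_+=\frac12\|z_i-z_j\|_1$. We can then take every $\Omega_t(i,j)$ to be the reciprocal of this quantity.

\begin{proposition}
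\label{prop:layer}
Let $T\ge2$, and suppose that $\{0,\dots,k\}^T$ contains $n$ points with the same coordinate sum. Then every $\delta$-aligned matrix has a strict representation with $T$ kernels and drift at most $k(\delta+\log(65T^2))$.
\end{proposition}

The choice $T=2$, $k=n-1$ shows that two kernels express every attribution matrix. Without a bound on the drift, positive self-influence is thus the only constraint left.

\subsection{Method 2: Splitting Pairs by Their First Differing Digit}

With more kernels, we write each sample index with $m$ digits. One group of kernels handles the pairs that first differ at a given digit. The cost $\omega$ then depends on the number of groups and not on their size.

\begin{proposition}
\label{prop:digits}
Let $Q\ge2$ be a power of two, and let $m$ be an integer with $Q^m\ge n$. Then every $\delta$-aligned matrix has a strict representation with $2Qm$ kernels and drift at most $\delta+\log(52m)$.
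\end{proposition}

\section{Obstructions to Using Few Kernels}
\label{sec:lower}

One family of matrices shows that both methods are optimal. For $\kappa>0$, let
\[
A_\kappa=(1+\kappa)I-\kappa\one\one^\top\in\R^{n\times n}.
\]
Each sample helps itself by $1$ and hurts every other sample by $\kappa$. Since $\gamma_2(A_\kappa)\le1+2\kappa$, this matrix is $\arcosh(1+2\kappa)$-aligned. By Theorem~\ref{thm:axiom}, it has a representation of drift at most $\log(4+8\kappa)$, whatever the value of $n$.

\subsection{Obstruction 1: Separation of Importance Profiles}

Two samples can affect each other strongly only if each is much more important than the other under some kernel. Packing $n$ such profiles gives the following bounds.

\begin{proposition}
\label{prop:pairs}
Let $\kappa>1$. Then $\Delta_2(A_\kappa)\ge(n-1)\log\kappa$. If $n>\binom{T}{\lfloor T/2\rfloor}$, then $\Delta_T(A_\kappa)\ge\frac43\log\kappa$.
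\end{proposition}

\subsection{Obstruction 2: Growth of Polynomials}

An error-correcting code separates $n$ profiles with $O(\log n)$ coordinates, so one might expect that many kernels to suffice at bounded drift. They do not. Polynomials of bounded degree in the importances must span a constant fraction of the $n$ dimensions.

\begin{proposition}
\label{prop:growth}
Suppose $A_\kappa$ has a representation with $T$ kernels and drift at most $D$, where $D>0$. Then for every integer $m\ge0$,
\begin{equation}
\label{eq:growth}
\Big(1-\tanh^{2m+2}\frac D2\Big)\Big(1-\frac1n\binom{T+m}{m}\Big)\le\frac1{1+\kappa}.
\end{equation}
In particular, if $\kappa\ge2$ and $\binom{T+m}{m}\le n/2$, then $D\ge\log((m+1)\kappa)$.
\end{proposition}

No assumption is made on the rank or the origin of the kernels. The bound therefore covers any scheme that selects, reweights or merges checkpoints while reproducing the explanation exactly with positive importances.

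\section{The Optimal Trade-off between Kernels and Drift}
\label{sec:main}

The two methods and the two obstructions match over the whole range of $T$.

\begin{theorem}
\label{thm:main}
Let $n,T\ge2$, $\delta\ge3$ and $\ell=\lceil\log_2n\rceil$.
\begin{enumerate}
\item[(a)] If $T\le4\ell$, then
\[
\tfrac1{160}\,n^{1/(T-1)}(\delta+\log T)\ \le\ \Delta(n,T,\delta)\ \le\ 5\,n^{1/(T-1)}(\delta+\log T).
\]
\item[(b)] If $T\ge4\ell$, then
\[
\Big|\Delta(n,T,\delta)-\delta-\log\Big(1+\frac{\ell}{\log_2(T/\ell)}\Big)\Big|\le6 .
\]
\item[(c)] For two kernels, $(n-1)(\delta-\log 10)\le\Delta(n,2,\delta)\le(n-1)(\delta+\log 260)$.
\item[(d)] If $n\le\binom T{\lfloor T/2\rfloor}$, then $\Delta(n,T,\delta)\le\delta+\log(65T^2)$. Otherwise $\Delta(n,T,\delta)\ge\frac43(\delta-\log10)$.
\end{enumerate}
\end{theorem}

Part (d) is an exact threshold: the extra drift stays bounded as $\delta\to\infty$ iff $n\le\binom T{\lfloor T/2\rfloor}$. For example, the text experiments of~\cite{tsai} use $n=12{,}000$ samples. At this size, $16$ kernels reproduce any explanation of the form~\eqref{eq:tracin} with extra drift below $10$. With $15$ kernels, no bound on the extra drift is possible.

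Now fix the drift and let $n$ grow. The number of kernels must then be polynomial, even if the original drift is arbitrarily small.

\begin{corollary}
\label{cor:poly}
For every integer $m\ge1$, any attribution matrix with a representation of drift $\delta$ has one with at most $4mn^{1/m}$ kernels and drift at most $\delta+\log(52m)$. Conversely, for all $\delta,D>0$ there is $c>0$ such that $\Delta(n,T,\delta)<D$ implies $T\ge cn^c$.
\end{corollary}

\section{Conclusion and Future work}

Sums of generalized representers are described by the alignment axiom, and Theorem~\ref{thm:main} gives the price of writing them with few kernels. These are results about expressiveness. The kernels we construct may have high rank and need not be tangent kernels of the original run, so we claim no savings in storage or time. It remains to find the trade-off for approximate reproduction, and for importances that vanish or change sign, as with per-step minibatch scores or the squared loss. It would also be useful to know how close standard architectures come to the worst case.

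\appendix

\section{Overview}

Section~\ref{sec:facts} collects standard facts and two normalizations. Section~\ref{sec:proofs} proves the results in the order in which they were stated.

\section{Standard Facts and Normalizations}
\label{sec:facts}

\paragraph{The factorization norm:}
The function $\gamma_2$ is a norm, it bounds every entry in absolute value, and $\gamma_2(B\circ C)\le\gamma_2(B)\gamma_2(C)$ for the entrywise product (see, e.g.,~\cite{lss}). A positive semidefinite matrix with unit diagonal has $\gamma_2=1$. For any maps $f,g$ on $[n]$, the matrix $\one[f(i)=g(j)]=\ip{e_{f(i)}}{e_{g(j)}}$ has $\gamma_2\le1$. Throughout, the $e_a$ are standard basis vectors.

\paragraph{Pairwise independent signs:}
If $N$ is a power of two, the $N-1$ nonconstant rows of the Sylvester--Hadamard matrix are uniform and pairwise independent signs, viewed as random variables on the uniform space $[N]$.

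\paragraph{Balancing:}
Let $X,Y$ be positive diagonal matrices. Replacing $A$ by $XAY$ preserves alignment. It also preserves the number of kernels, the drift and the strictness of a representation, because $XD_tK_tY=(XD_tY^{-1})(YK_tY)$. For a $\delta$-aligned matrix we may therefore rescale $p_i$ and $q_i$ so that
\begin{equation}
\label{eq:balanced}
\ip{p_i}{q_i}=1,\qquad\|p_i\|^2=\|q_i\|^2\le\cosh\delta .
\end{equation}

\paragraph{Symmetric form:}
Put $a_{it}=\frac12\log\alpha_{it}$ and $L_t(i,j)=e^{a_{it}+a_{jt}}K_t(i,j)$. A representation is then the same as an identity
\begin{equation}
\label{eq:sym}
A_{ij}=\sum_te^{a_{it}-a_{jt}}L_t(i,j),\qquad L_t\succeq0 .
\end{equation}
Suppose~\eqref{eq:sym} holds for $i\ne j$, and $\sum_tL_t(i,i)<A_{ii}$ for all $i$. Adding the missing diagonal to $L_1$ then gives a strict representation with the same importances. We call this \emph{completing the diagonal}.

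\section{Proof of Theoretical Results}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:extend}}
\begin{proof}
Let $Y=\diag(y_i)$, $G_t=YK_tY$ and $v(\x)=(\phi(\x_i\to\x))_{i\in[n]}$. The representation says that $v(\x_j)=\sum_tYD_tG_te_j$. Choose a continuous $h:\R^d\to\R^n$ with $h(\x_j)=e_j$. Set $h_t=h$ for $t\ge2$, and
\[
h_1(\x)=(YD_1G_1)^{-1}\Big(v(\x)-\sum_{t\ge2}YD_tG_th(\x)\Big).
\]
Then $h_1$ is continuous and $h_1(\x_j)=e_j$. The kernels $\mathsf K_t(\x,\x')=h_t(\x)^\top G_th_t(\x')$ are continuous and positive semidefinite, and
\[
\sum_ty_i\alpha_{it}\mathsf K_t(\x_i,\x)=e_i^\top\sum_tYD_tG_th_t(\x)=\phi(\x_i\to\x).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:axiom}}
\begin{proof}
\textbf{Drift implies alignment.}
After rescaling rows and absorbing $e^{c_t}$ into $K_t$, we have $\alpha_{it}\in[e^{-\delta},e^\delta]$. Hence $\alpha_{it}^2+1\le2\cosh(\delta)\alpha_{it}$. Write $K_t(i,j)=\ip{w_{it}}{w_{jt}}$, and take the direct sums $p_i=(\alpha_{it}w_{it})_t$ and $q_i=(w_{it})_t$. Then $A_{ij}=\ip{p_i}{q_j}$ and
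\[
2\|p_i\|\|q_i\|\le\sum_t(\alpha_{it}^2+1)\|w_{it}\|^2\le2\cosh(\delta)\ip{p_i}{q_i}.
\]

\textbf{The additive bound.}
Assume~\eqref{eq:balanced} and put $D=\delta+\log2$. Let $T$ be the power of two in $(n,2n]$. Take uniform, pairwise independent signs $s_{it}$, $i\in[n]$, on the space $t\in[T]$. Define
\[
w_{it}=\frac{p_i+q_i}{2\cosh(D/2)}+s_{it}\,\frac{p_i-q_i}{2\sinh(D/2)} .
\]
Since $e^{\pm Ds/2}=\cosh(D/2)\pm s\sinh(D/2)$ for a sign $s$, we have $\E_t\,e^{Ds_{it}/2}w_{it}=p_i$ and $\E_t\,e^{-Ds_{it}/2}w_{it}=q_i$. By pairwise independence, \eqref{eq:sym} holds for $i\ne j$ with $a_{it}=Ds_{it}/2$ and $L_t(i,j)=\ip{w_{it}}{w_{jt}}/T$. These importances have drift at most $D$. With $g=\cosh\delta$ and $C=\cosh D$,
\[
\sum_tL_t(i,i)=\E_t\|w_{it}\|^2\le\frac{g+1}{C+1}+\frac{g-1}{C-1}=\frac{2gC-2}{C^2-1}.
\]
As $C>e^D/2=e^\delta$, we have $C+1/C>2g$, so the last fraction is below $1$. We finish by completing the diagonal.

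\textbf{The multiplicative bound.}
For $\delta\ge1/2$ we have $\delta+\log2\le5\delta/2$, so let $\delta<1/2$. Enlarging the space if necessary, write $p_i=\beta_i(q_i+\tau_i\|q_i\|\nu_i)$, where $\beta_i>0$, $\nu_i\perp q_i$ is a unit vector, and $\tau_i\ge0$. Alignment says that $\tau_i\le\sinh\delta$. For a standard Gaussian vector $\zeta$, let
\[
\alpha_i(\zeta)=\beta_i\Big(1+\frac\pi2\tau_i\sgn\big(\ip\zeta{q_i}\ip\zeta{\nu_i}\big)\Big).
\]
Independent standard Gaussians satisfy $\E|\zeta_1\zeta_2|=2/\pi$. It follows that $\E[\alpha_i(\zeta)\ip\zeta{q_i}\zeta]=p_i$, and so
\[
A_{ij}=\E\big[\alpha_i(\zeta)\ip\zeta{q_i}\ip\zeta{q_j}\big].
\]
The vector $\alpha(\zeta)$ takes finitely many values. Splitting the expectation according to this value gives a representation of drift at most $\artanh(\frac\pi2\sinh\delta)$. This function is convex on $[0,1/2]$, vanishes at $0$, and is below $1.16$ at $1/2$. It is therefore at most $5\delta/2$.
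\end{proof}

\subsection{Proof of Corollary~\ref{cor:cycle}}
\begin{proof}
The case $k=1$ is trivial. Let $\Pi_i=q_ip_i^\top/A_{ii}$. After division by $\prod_lA_{i_li_l}$, the two products are $\tr(\Pi_{i_1}\cdots\Pi_{i_k})$ and $\tr(\Pi_{i_1}^\top\cdots\Pi_{i_k}^\top)$. In operator norm, $\|\Pi_i\|\le\cosh\delta$ and $\|\Pi_i-\Pi_i^\top\|=(\|\Pi_i\|^2-1)^{1/2}\le\sinh\delta$. Replace the factors by their transposes one at a time. Each of the $k$ differences has rank at most one, so the absolute value of its trace is at most its norm, which is at most $\sinh(\delta)\cosh^{k-1}(\delta)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:flow}}
\begin{proof}
Put $D=\delta+\log2$. Theorem~\ref{thm:axiom} gives a strict representation $A=\sum_tD_tK_t$. Absorbing the $c_t$, we may assume $|\log\alpha_{it}-b_i|\le D$.

\textbf{A smooth path of importances and kernels.}
Choose disjoint closed intervals $I_t\subset(0,1)$ and smooth probability densities $\psi_t$ supported in them. Choose smooth positive functions $\alpha_i(s)$ on $\R$ that equal $\alpha_{it}$ on $I_t$ and satisfy $|\log\alpha_i(s)-b_i|\le D$. Let $\Lambda(s)=\diag(\alpha_i(s))$. For small $\epsilon>0$, the matrix $K_1'=K_1-\epsilon D_1^{-1}\int_0^1\Lambda(s)\,ds$ is positive semidefinite. Then
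\[
K(s)=\epsilon I+\psi_1(s)K_1'+\sum_{t\ge2}\psi_t(s)K_t\succ0
\quad\text{satisfies}\quad\int_0^1\Lambda(s)K(s)\,ds=A .
\]
Let $g_i(s)$ be the $i$th column of $K(s)^{1/2}$, and let $h_i=-\log\alpha_i$. Define $\xi(s)\in\R^n$ by $\xi(0)=0$ and $\dot\xi=K^{-1/2}(\dot h_1,\dots,\dot h_n)^\top$, so that $\ip{g_i}{\dot\xi}=\dot h_i$.

\textbf{The additional sample.}
Set
\[
\alpha_0(s)=C-\int_0^s\Big(1+\|\dot\xi\|^2-\sum_{i=1}^n\alpha_i\dot h_i\Big),\qquad
h_0=-\log\alpha_0,\qquad
g_0=\frac{\dot\xi-\sum_{i=1}^n\alpha_ig_i}{\alpha_0}.
\]
For a large constant $C$, we have $\alpha_0>0$ and $|\log\alpha_0-\log C|\le D$ on a neighborhood of $[0,1]$. Extend $h_0$ and $g_0$ smoothly from $[0,1]$ to $\R$. On $[0,1]$ the definitions give $\dot h_0-\ip{g_0}{\dot\xi}=1/\alpha_0$.

\textbf{The model.}
For $(v,s)\in\R^n\times\R$ and $0\le i\le n$, let $m_i(v,s)=h_i(s)+\ip{g_i(s)}{v-\xi(s)}$. Along $\theta(s)=(\xi(s),s)$ we have $e^{-m_i}=\alpha_i$. We also have $\nabla m_0=(g_0,1/\alpha_0)$, and $\nabla m_i=(g_i,0)$ for $i\ge1$. Hence $\sum_{i=0}^n\alpha_i\nabla m_i=(\dot\xi,1)=\dot\theta$, so $\theta$ is the gradient flow. Its tangent kernel on the samples in $[n]$ is $K(s)$, as required.
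\end{proof}

\subsection{Proof of Lemma~\ref{lem:code}}
\begin{proof}
By~\eqref{eq:balanced}, we may assume that $A$ has unit diagonal and $\gamma_2(A)\le e^\delta$. Put $\lambda=\delta+\log(13\omega)$ and $a_{it}=\lambda z_{it}$. Then $\log\alpha_{it}\in[0,2\lambda k]$, so the drift is at most $\lambda k$. Write $d_t=z_{it}-z_{jt}$, and let $\off(B)$ be $B$ with its diagonal set to zero.

\textbf{One step.}
Let $\epsilon=\frac6{13}e^{-\delta}$. We claim that for every real matrix $B$ there are $L_t\succeq0$ and a matrix $R$ with
\begin{equation}
\label{eq:step}
\sum_te^{\lambda d_t}L_t(i,j)=\off(B)_{ij}+R_{ij},\qquad\gamma_2(R)\le\epsilon\,\gamma_2(B).
\end{equation}
For each $t$, factor $B_{ij}\Omega_t(i,j)=\ip{p^t_i}{q^t_j}$ with all squared norms at most $\gamma_2(B)\gamma_2(\Omega_t)$. Define
\[
w_i^{t,s}=p^t_i\otimes e_{z_{it}}+q^t_i\otimes e_{z_{it}+s},\qquad
L_t(i,j)=\sum_{s=1}^kse^{-\lambda s}\ip{w^{t,s}_i}{w^{t,s}_j}.
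\]
Each $L_t$ is positive semidefinite. Expanding the inner product gives
\begin{align*}
e^{\lambda(d_t-s)}\ip{w^{t,s}_i}{w^{t,s}_j}
&=\ip{p^t_i}{q^t_j}\,\one[d_t=s]\\
&\quad+e^{-\lambda s}\big(\ip{p^t_i}{p^t_j}+\ip{q^t_i}{q^t_j}\big)\one[d_t=0]
+e^{-2\lambda s}\ip{q^t_i}{p^t_j}\,\one[d_t=-s].
\end{align*}
Multiply by $s$ and sum over $s$ and $t$. The first line contributes $B_{ij}\sum_t(d_t)_+\Omega_t(i,j)=\off(B)_{ij}$. Let $R$ be the contribution of the second line. Since $e^{-\lambda}\le1/13$,
\[
\gamma_2(R)\le3\omega\,\gamma_2(B)\sum_{s\ge1}se^{-\lambda s}\le6\omega e^{-\lambda}\gamma_2(B)=\epsilon\,\gamma_2(B).
\]

\textbf{Iteration.}
Let $B_0=A$. Apply~\eqref{eq:step} to $B_r$, call the resulting kernels $L_t^{(r)}$, and set $B_{r+1}=-R$. Then $\gamma_2(B_r)\le\epsilon^re^\delta$. The diagonal of~\eqref{eq:step} gives
\[
\sum_{r\ge0}\sum_tL^{(r)}_t(i,i)\le\sum_{r\ge1}\gamma_2(B_r)\le\frac{\epsilon e^\delta}{1-\epsilon}\le\frac67 .
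\]
Hence the series $L_t=\sum_rL_t^{(r)}$ converge to positive semidefinite matrices. Off the diagonal, the identities~\eqref{eq:step} telescope to~\eqref{eq:sym}. Completing the diagonal proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:layer}}
\begin{proof}
Let $z_1,\dots,z_n$ be distinct points with the same coordinate sum. Let $\Omega(i,j)=2/\|z_i-z_j\|_1$ for $i\ne j$, and $\Omega(i,i)=0$. The identity in~\eqref{eq:share} holds with all $\Omega_t=\Omega$. By Lemma~\ref{lem:code}, it suffices to show that $\gamma_2(\Omega)\le5T$.

Let $G_{\tau,t}(i,j)=e^{-\tau|z_{it}-z_{jt}|}$ and $E_t(i,j)=\one[z_{it}=z_{jt}]$. Both are positive semidefinite with unit diagonal, the first because it is a Laplace kernel. With $G_\tau=G_{\tau,1}\circ\dots\circ G_{\tau,T}$, we have
\[
I=E_1\circ\dots\circ E_T,\qquad\Omega=2\int_0^\infty(G_\tau-I)\,d\tau .
\]
Clearly $\gamma_2(G_\tau-I)\le2$. Replacing one factor at a time also gives
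\[
\gamma_2(G_\tau-I)\le\sum_t\gamma_2(G_{\tau,t}-E_t)\le T\sum_{s\in\mathbb Z\setminus\{0\}}e^{-\tau|s|}=\frac{2T}{e^\tau-1}.
\]
Use the first bound for $\tau\le\log(T+1)$ and the second for larger $\tau$. For $T\ge2$ this yields
\[
\gamma_2(\Omega)\le4\log(T+1)+4T\log(1+1/T)\le4\log(T+1)+4\le5T.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:digits}}
\begin{proof}
Label the samples by distinct strings $i=(i_1,\dots,i_m)\in[Q]^m$. Take uniform, pairwise independent signs $\sigma_{a,h}$, $a\in[Q]$, on the space $h\in[2Q]$. Index the kernels by $t=(l,h)\in[m]\times[2Q]$, and set
\[
z_{it}=\one[\sigma_{i_l,h}=1],\qquad
\Omega_t(i,j)=\frac2Q\,\one[(i_1,\dots,i_{l-1})=(j_1,\dots,j_{l-1})].
\]
For $i\ne j$, the product $(z_{it}-z_{jt})_+\Omega_t(i,j)$ vanishes unless $l$ is the first digit where $i$ and $j$ differ. For that digit it equals $2/Q$ for exactly $Q/2$ values of $h$, and it is zero for the others. Thus~\eqref{eq:share} holds with $\omega=2Qm\cdot2/Q=4m$. Apply Lemma~\ref{lem:code} with $k=1$.
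\end{proof}

\subsection{Proof of Proposition~\ref{prop:pairs}}
\begin{proof}
Take a representation with $\log\alpha_{it}=b_i+c_t+u_{it}$ and $|u_{it}|\le D$. In~\eqref{eq:sym} we have $\sum_tL_t(i,i)=1$, so $\sum_t|L_t(i,j)|\le1$ by Cauchy--Schwarz. For $i\ne j$ this gives $\kappa\le\max_te^{a_{it}-a_{jt}}$, that is,
\[
2\log\kappa\le b_i-b_j+\max_t(u_{it}-u_{jt}).
\]
Adding the same inequality with $i$ and $j$ exchanged, we obtain
\begin{equation}
\label{eq:sep}
\max_t(u_{it}-u_{jt})+\max_t(u_{jt}-u_{it})\ge4\log\kappa .
\end{equation}
For $T=2$, this says that the $n$ numbers $u_{i1}-u_{i2}\in[-2D,2D]$ are at least $4\log\kappa$ apart. Hence $D\ge(n-1)\log\kappa$.

For general $T$, suppose that $D<\frac43\log\kappa$. The second maximum in~\eqref{eq:sep} is at most $2D$, so some $t$ has $u_{it}-u_{jt}>D$. This forces $u_{it}>0>u_{jt}$. Therefore none of the $n$ sets $\{t:u_{it}>0\}$ is contained in another. By Sperner's theorem~\cite{sperner}, such a family of subsets of $[T]$ has at most $\binom T{\lfloor T/2\rfloor}$ members.
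\end{proof}

\subsection{Proof of Proposition~\ref{prop:growth}}
\begin{proof}
Absorbing the $c_t$, write $D_t=BU_t$, where $B=\diag(e^{b_i})$ and $U_t$ is diagonal with $e^{-D}I\preceq U_t\preceq e^DI$. Put $p=B^{-1/2}\one$, $q=B^{1/2}\one$ and $K_t'=B^{1/2}K_tB^{1/2}$. Then $q^\top p=n$ and
\begin{equation}
\label{eq:conj}
(1+\kappa)I-\kappa pq^\top=B^{-1/2}A_\kappa B^{1/2}=\sum_tU_tK_t' .
\end{equation}

\textbf{A filtration.}
For $0\le j\le m$, let $V_j$ consist of the vectors $P(U_1,\dots,U_T)q$, where $P$ is a polynomial of degree at most $j$. The $U_t$ commute, so $\dim V_m\le\binom{T+m}m$. Set $V_{-1}=\{0\}$ and $V_{m+1}=\R^n$. For $0\le j\le m+1$, let $P_j$ be the orthogonal projection onto $V_j\cap V_{j-1}^\perp$. Each $U_t$ is symmetric and maps $V_j$ into $V_{j+1}$ for $j\le m$. Hence $P_aU_tP_b=0$ whenever $|a-b|\ge2$.

\textbf{A common Lyapunov matrix.}
Let $r=\tanh(D/2)$, $S=\sum_{j=0}^{m+1}r^jP_j$ and $M=S^2$. We claim that $MU_t+U_tM\succeq0$ for every $t$. Split $U_t=F+G$, where $F=\sum_jP_jU_tP_j$. The orthogonal matrix $Z=\sum_j(-1)^jP_j$ satisfies $ZU_tZ=F-G$. Since $r+1/r=2\coth D$,
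\[
SU_tS^{-1}+S^{-1}U_tS=2F+2\coth(D)\,G=\frac{e^DU_t-e^{-D}ZU_tZ}{\sinh D}.
\]
This matrix is positive semidefinite, because $e^DU_t\succeq I\succeq e^{-D}ZU_tZ$. Multiplying by $S$ on both sides proves the claim.

\textbf{Taking traces.}
Multiply~\eqref{eq:conj} by $M$ and use $Mq=q$. We get
\[
(1+\kappa)\tr M-\kappa n=\frac12\sum_t\tr\big((MU_t+U_tM)K_t'\big)\ge0 .
\]
Thus $\tr(I-M)\le n/(1+\kappa)$. On the other hand, $\tr(I-M)\ge(1-r^{2m+2})(n-\dim V_m)$. This proves~\eqref{eq:growth}.

Finally, let $\kappa\ge2$ and $\binom{T+m}m\le n/2$. Then~\eqref{eq:growth} gives $r^{2m+2}\ge\frac{\kappa-1}{\kappa+1}$. Since $-\log r=2\artanh(e^{-D})\ge2e^{-D}$,
\[
4(m+1)e^{-D}\le\log\frac{\kappa+1}{\kappa-1}\le\frac2{\kappa-1}\le\frac4\kappa .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By Theorem~\ref{thm:axiom}(a), every matrix in the definition of $\Delta(n,T,\delta)$ is $\delta$-aligned, so Section~\ref{sec:upper} applies to it. For the lower bounds, take $\kappa=e^\delta/10$. As $\delta\ge3$, we have $\kappa\ge2$, $\log\kappa\ge\delta/5$ and $\log(4+8\kappa)\le\delta$. Hence $\Delta(n,T,\delta)\ge\Delta_T(A_\kappa)$.

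\textbf{Parts (c) and (d).}
The upper bounds are Proposition~\ref{prop:layer} with $k=n-1$ and $k=1$, respectively. The lower bounds are Proposition~\ref{prop:pairs}.

\textbf{Upper bound in (b).}
Put $x=\log_2(T/\ell)\ge2$ and $\mu=1+\ell/x$. Let $s=\lfloor x\rfloor-1$, so that $s\ge\max(1,x/3)$. Take $Q=2^s$ and $m=\lceil\ell/s\rceil$. Then $Q^m\ge n$, $2Qm\le2^x\ell=T$ and $m\le3\mu$. Proposition~\ref{prop:digits} gives
\[
\Delta(n,T,\delta)\le\delta+\log(156\mu)\le\delta+\log\mu+6 .
\]

\textbf{Lower bound in (b).}
Let $m_0=\ell/(16x)$ and $m=\lfloor m_0\rfloor$. We check that $\binom{T+m}m\le n/2$. This is clear if $m=0$. Otherwise $\ell\ge32$. We have $\binom{T+m}m\le(2eT/m)^m$, and the right side increases with $m$ on $(0,T]$. Therefore
\[
\log_2\binom{T+m}m\le m_0\log_2\frac{2eT}{m_0}
=\frac{\ell}{16x}\big(x+\log_2x+\log_2(32e)\big)\le\frac\ell3\le\ell-2\le\log_2\frac n2 .
\]
Proposition~\ref{prop:growth} now gives
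\begin{equation}
\label{eq:lowb}
\Delta_T(A_\kappa)\ge\log\kappa+\log\max\Big(1,\frac\ell{16x}\Big).
\end{equation}
The maximum is at least $\mu/17$, so $\Delta_T(A_\kappa)\ge\delta+\log\mu-\log170\ge\delta+\log\mu-6$.

\textbf{Upper bound in (a).}
Put $N=n^{1/(T-1)}$ and $k=\lfloor2N\rfloor$. The coordinate sum takes $kT+1$ values on $\{0,\dots,k\}^T$. Some value is therefore taken at least
\[
\frac{(k+1)^T}{kT+1}\ge\frac{(k+1)^{T-1}}T\ge\Big(\frac{k+1}2\Big)^{T-1}\ge n
\]
times. Proposition~\ref{prop:layer} gives drift at most $2N(\delta+\log65+2\log T)\le5N(\delta+\log T)$.

\textbf{Lower bound in (a) when $N\ge8$.}
Take a representation of $A_\kappa$ with $\log\alpha_{it}=b_i+c_t+u_{it}$ and $|u_{it}|\le D$, where $D>0$. The profiles $(u_{it}-u_{iT})_{t<T}$ lie in $[-2D,2D]^{T-1}$. Cut this cube into $k^{T-1}$ cubes of side $4D/k$, where now $k=\lfloor N/8\rfloor\ge N/16$. One of them contains the profiles of $n'$ samples, with
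\[
n'\ge8^{T-1}\ge\binom{2T}T=2\binom{2T-1}{T-1}.
\]
Restrict the representation to these samples. Move $u_{iT}$ into $b_i$, and move the center of the small cube into the $c_t$. This gives a representation of the $n'\times n'$ matrix $A_\kappa$ with drift at most $2D/k$. Proposition~\ref{prop:growth} with $m=T-1$ yields $2D/k\ge\log(T\kappa)$. Hence
\[
D\ge\frac N{32}(\log\kappa+\log T)\ge\frac N{160}(\delta+\log T).
\]

\textbf{Lower bound in (a) when $N<8$.}
Let $D=\Delta_T(A_\kappa)\ge\Delta_{4\ell}(A_\kappa)$. Apply~\eqref{eq:lowb} with $4\ell$ kernels, so that $x=2$. It gives $D\ge\delta/5$ and $D\ge\log(\ell/32)\ge\log T-\log128$. Since $\log128\le\frac95\delta\le9D$, we get $\delta+\log T\le15D$. Thus $N(\delta+\log T)\le120D$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:poly}}
\begin{proof}
For the first claim, use Theorem~\ref{thm:axiom}(a) and Proposition~\ref{prop:digits}, with $Q$ the power of two in $[n^{1/m},2n^{1/m})$.

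For the second, choose $\kappa>0$ with $\frac52\arcosh(1+2\kappa)\le\delta$. By Theorem~\ref{thm:axiom}(b), $A_\kappa$ has a representation of drift at most $\delta$ for every $n$. Choose $m\ge1$ with $1-\tanh^{2m+2}(D/2)\ge(1+\kappa)^{-1/2}$. If $\Delta(n,T,\delta)<D$, then~\eqref{eq:growth} gives
\[
(2T)^m\ge\binom{T+m}m\ge\big(1-(1+\kappa)^{-1/2}\big)\,n .
\]
Both $\kappa$ and $m$ depend only on $\delta$ and $D$, which proves the claim.
\end{proof}

\end{document}
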